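# The Least Controller Order for Robust Output Regulation with Parallel Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncertain linear minimum-phase plant of relative degree $r$ is driven by $N$ identical, known, first-order actuators, whose controllers exchange states over a connected undirected graph. For an exosystem whose minimal polynomial has degree $l$, Xu, Liu and Lin achieve robust output regulation and input sharing with $2l+r$ states per controller. We determine how far this order can be lowered by linear time-invariant controllers that may differ from one another and depend on the graph. Let $\gamma_k$ be the least number of balls of radius $k$ that cover the graph. If $r$ is fixed and the steady-state input contains all $l$ modes, the least total order is $\Theta(\gamma_0+\dots+\gamma_{l-1})$. For fixed $r$, $O(\log(l+1)+l/N)$ states per controller suffice on every connected graph. Under the same condition on the modes, the logarithm is necessary on paths and rings with $N\ge l$.

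**Index Terms.** Robust output regulation, parallel actuators, internal model, controller order, covering numbers.

## I. Introduction

The internal model principle ties the size of a regulator to the signals it must track and reject [2]. If the minimal polynomial of the exosystem has degree $l$, a robust regulator contains a model of order $l$. For a periodic load with many harmonics, this model accounts for most of the controller.

When several actuators drive one plant in parallel, they must also share the input. Lim and Oh [3] formulated this problem for known linear plants, and Xu, Su and Liu [4] allowed small uncertainties. Uncertain motors were considered in [5]. Xu, Liu and Lin [1] treated minimum-phase plants with any prescribed compact uncertainty set and possibly unstable actuators. Each of their controllers contains two internal models and an observer, so the total order is $N(2l+r)$.

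These results leave two questions. First, must the internal model be repeated at every actuator? For diffusively coupled synchronization, a model in every agent is necessary [6]. Kuznetsov and Frontoni [7] argue that adding non-communicating agents cannot replace internal-model memory, and ask whether communication changes this. Second, if the network can hold the model jointly, how does the required order depend on the graph? We know of no earlier design for this problem with $o(l)$ states per controller, and of no graph-dependent lower bound.

We answer both questions for linear time-invariant controllers that need not be identical. Let $\gamma_k$ be the least number of balls of radius $k$ covering the graph, and put
$$\Gamma_m=\sum_{k=0}^{m-1}\gamma_k,\qquad d=l+r+1 .$$
We make three contributions.

- If the steady-state input contains all $l$ modes, every control law has total order at least $\Gamma_l/64$. On a path or ring, the average order is at least $\frac12\ln\min\{2l,N\}-1$.
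- On every connected graph, we construct a law of total order at most $19\Gamma_d$ in which each controller has order $O(\log d+d/N)$. For fixed $r$ and $N\ge l$, this is an exponential improvement on [1].
- Under the same condition on the modes, the saving requires distinct controllers and exactly modeled actuators. Identical, diffusively coupled controllers need $l-1$ states each. Tolerating a shift in any one actuator pole requires $Nl$ states in total.

The idea is that a signal lags at each link it crosses, whereas all actuators must produce the same waveform at the same time. Zero-skew clock trees face a similar constraint, and their wirelength is governed by sums of covering numbers [8], [9]. Our construction borrows their multiscale layout. The wirelength lower bounds do not apply here, because controllers can mix signals and use feedback loops. We use a rank argument instead. The result can also be read as an order estimate for realizations with prescribed sparsity, whose existence is studied in [10].

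Section II states the problem, and Section III treats a centralized compensator. Sections IV and V prove the lower and upper bounds. Section VI gives two examples, and Section VII concludes.

*Notation:* Distances in a graph count edges. $\mathbb B(i,k)$ is the set of nodes within distance $k$ of node $i$, and $D$ is the diameter. The sequence $\gamma_k$ is nonincreasing, with $\gamma_0=N$ and $\gamma_k\ge1$.

## II. Problem Formulation

We use the plant and exosystem of [1]:
$$
\begin{aligned}
\dot z&=A_1(w)z+A_2(w)\xi_1+E_0(w)v,\\
\dot\xi_k&=\xi_{k+1},\qquad k=1,\dots,r-1,\\
\dot\xi_r&=A_3(w)z+\sum_{k=1}^r c_k(w)\xi_k+E_r(w)v+b(w)u_p,\\
\dot v&=Sv,\qquad e=\xi_1-F(w)v .
\end{aligned}\tag{1}
$$
The signals $u_p$ and $e$ are scalar. All coefficients are continuous in $w$ on a nonempty compact set $\mathbb W$, on which $A_1(w)$ is Hurwitz and $b(w)>0$. The minimal polynomial of $S$ is $p$, of degree $l\ge1$.

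There are $N\ge2$ actuators,
$$\dot x_i=ax_i+b_au_i,\qquad y_i=x_i,\qquad u_p=\sum_{i=1}^Ny_i,\tag{2}$$
with known $a\in\mathbb R$ and $b_a>0$. Their controllers are the nodes of an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with neighbor sets $\mathcal N_i$. They have the form
$$u_i=K_i\varrho_i,\qquad \dot\varrho_i=H_i\big(e,y_i,\varrho_i,\{\varrho_j:j\in\mathcal N_i\}\big),\qquad \varrho_i\in\mathbb R^{n_i},\tag{3}$$
where $K_i$ and $H_i$ are linear and time-invariant.

**Problem 1.** Find a law (3), with orders $n_i$ as small as possible, such that the following hold for every $w\in\mathbb W$.

(I) The closed loop is asymptotically stable when $v=0$.

(II) $e(t)\to0$ from every initial condition.

(III) $y_i(t)-y_j(t)\to0$ for all $i,j$, from every initial condition.

We write $n^*$ for the least value of $\sum_i n_i$ among laws (3) with these properties.

*Remark 1.* Properties (I)–(III) are those of [1]. The class (3) differs from the class formulated there by letting the coefficients and dimensions depend on $i$. Our lower bounds also cover *extended laws*, in which both $u_i$ and $\dot\varrho_i$ are arbitrary linear time-invariant functions of $e$ and of $(y_j,\varrho_j)$, $j\in\mathcal N_i\cup\{i\}$. The specific law of [1] feeds $y_i$ directly to $u_i$, so it is an extended law.

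**Assumption 1.** $S$ has no eigenvalue with negative real part.

**Assumption 2.** Any two nodes of $\mathcal G$ are joined by a path.

Let $Z(w)$ be the unique solution of $ZS=A_1Z+A_2F+E_0$. The steady-state plant input is $\Xi(w)v$, where
$$\Xi=\frac1b\Big(FS^r-A_3Z-\sum_{k=1}^rc_kFS^{k-1}-E_r\Big).$$

**Assumption 3.** For some $w\in\mathbb W$, the rows $\Xi(w)S^k$, $k=0,\dots,l-1$, are linearly independent.

Assumptions 1 and 2 are made in [1]. Assumption 3 says that the steady-state input contains all $l$ modes. It holds for generic $E_r$ and is used only for the lower bounds.

## III. Robust Output Regulation with a Centralized Compensator

We first disregard the network and design one compensator from $e$ to $u_p$ by the classical high-gain method.

**Lemma 1.** Under Assumption 1, there are $k_0,\varepsilon>0$ such that any realization of order $d$ of
$$u_p=K(s)e,\qquad K(s)=-\frac{k_0(s+1)^{l+r-1}}{p(s)(\varepsilon s+1)^{r+1}}\tag{4}$$
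gives Properties (I) and (II) for the plant (1) and all $w\in\mathbb W$.

The proof is in Appendix B.

Fix an observable realization $(A_0,B_0,C_0)$ of $K(s)/N$ of order $d$, and let $\delta_0(s)=\det(sI-A_0)$. Since $K$ has relative degree two,
$$C_0B_0=0.\tag{5}$$
In Section V, the network will realize $K(s)/N$ from $e$ to every $y_i$.

## IV. Lower Bounds on the Controller Order

### A. Steady State

Put $\chi_i=\mathrm{col}(x_i,\varrho_i)$ and $\chi=\mathrm{col}(\chi_1,\dots,\chi_N)$. The actuators and any extended law form a system
$$\dot\chi=A\chi+Be,\qquad y_i=C_i\chi.\tag{6}$$
The $(i,j)$ block of $A$ vanishes unless $j=i$ or $j\in\mathcal N_i$. Hence the row $C_iA^k$ is supported on the coordinates of the nodes in $\mathbb B(i,k)$.

Throughout this section, fix $w$ as in Assumption 3 and let $h=\Xi(w)/N$.

**Lemma 2.** Under Assumption 1, if an extended law has Properties (I)–(III), then there is a matrix $\Sigma$ such that
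$$C_iA^k\Sigma=hS^k\qquad\text{for all } i\in\mathcal V,\ k\ge0.\tag{7}$$

*Proof:* The closed-loop matrix and $S$ have disjoint spectra. By the Sylvester equation, there is a unique linear map from $v$ to the closed-loop state that sends solutions of the exosystem to solutions of the closed loop. Write its $\chi$-component as $\Sigma v$.

Along these solutions, $e$ and $y_i-y_j$ are linear functions of $v(t)$ that tend to zero. By Assumption 1, they vanish identically. Equation (1) then gives $\xi_k=FS^{k-1}v$, $z=Zv$ and $u_p=\Xi v$. Thus $C_i\Sigma=h$. Since $e=0$, (6) gives $A\Sigma=\Sigma S$, and (7) follows. □

Thus the states in any ball of radius $k$ determine the first $k$ derivatives of the shared output. We next show that the costs of this requirement at different radii add up.

### B. General Graphs

**Lemma 3.** Under Assumption 2, there are partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\mathcal V$, each refining or equal to the next, such that every cell of $\mathcal P_k$ contains a ball of radius $k$ and $|\mathcal P_k|\ge\gamma_{32k}$.

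This is a graph version of Christ's dyadic cubes [11]. The proof is in Appendix C.

**Theorem 1.** Under Assumptions 1–3, every extended law with Properties (I)–(III) satisfies
$$N+\sum_{i=1}^Nn_i\ \ge\ \sum_{k=0}^{l-1}\gamma_{32k}\ \ge\ \frac{\Gamma_l}{32}.\tag{8}$$
If the law has the form (3), then every $n_i\ge1$ and $\sum_in_i\ge\Gamma_l/64$.

*Proof:* For each $k<l$ and each $U\in\mathcal P_k$, choose $i$ with $\mathbb B(i,k)\subseteq U$ and set $\ell_{k,U}=C_iA^k$. This row is supported on $U$. We claim that all these rows are linearly independent.

Suppose that $\sum\alpha_{k',U'}\ell_{k',U'}=0$ is a nontrivial relation. Choose $(k,U)$ with $\alpha_{k,U}\ne0$ and $k$ maximal. Let $\Pi_U$ be the coordinate projection that retains the states of the nodes in $U$.

For $k'\le k$, each cell $U'\in\mathcal P_{k'}$ is contained in $U$ or disjoint from it. By (7),
$$\ell_{k',U'}\Pi_U\Sigma=\begin{cases}hS^{k'},&U'\subseteq U,\\0,&\text{otherwise.}\end{cases}$$
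Multiplying the relation by $\Pi_U\Sigma$ therefore gives
$$\alpha_{k,U}hS^k\in\operatorname{span}\{hS^{k'}:k'<k\}.$$
This contradicts Assumption 3 and proves the claim.

It follows that $\dim\chi\ge\sum_{k<l}|\mathcal P_k|$, which gives the first inequality in (8). The second follows from $32\gamma_{32k}\ge\gamma_{32k}+\dots+\gamma_{32k+31}$.

Finally, suppose that $n_i=0$ in a law (3). Then $\dot x_i=ax_i$, so (I) forces $a<0$. But (7) gives $hS=ah$ with $h\ne0$, contrary to Assumption 1. Hence every $n_i\ge1$, and $2\sum_in_i\ge N+\sum_in_i$. □

### C. Paths and Rings

For these graphs, a better constant follows from the sliding-window argument of Jiang, Marukala and Liu [12], with dimension in place of entropy.

**Theorem 2.** Let Assumptions 1 and 3 hold, let $\mathcal G$ be a path or a ring, and put $\kappa=\min\{l,\lceil N/2\rceil\}$. Every extended law with Properties (I)–(III) satisfies
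$$\frac1N\sum_{i=1}^N(n_i+1)\ \ge\ \sum_{k=0}^{\kappa-1}\frac1{2k+1}\ \ge\ \frac12\ln\min\{2l,N\}.\tag{9}$$

*Proof:* Number the nodes consecutively, with indices taken modulo $N$. For $0\le m\le N$, let $V_{i,m}$ be the span of the rows of $\Sigma$ belonging to nodes $i,\dots,i+m-1$. For $0\le k\le l$, let $W_k=\operatorname{span}\{hS^j:j<k\}$, which has dimension $k$. Define
$$g_k(m)=\frac1N\sum_{i=1}^N\big[\dim(V_{i,m}+W_k)-k\big]\ \ge0 .$$

For $1\le m<N$, the spaces $V_{i,m}+W_k$ and $V_{i+1,m}+W_k$ have sum $V_{i,m+1}+W_k$. Both contain $V_{i+1,m-1}+W_k$. The dimension formula gives
$$2g_k(m)\ge g_k(m+1)+g_k(m-1).$$
Since $g_k(0)=0$, the ratio $g_k(m)/m$ is nonincreasing in $m$.

Let $k<\kappa$, so that $2k+1\le N$. Any $2k+1$ cyclically consecutive nodes contain the ball of radius $k$ about their middle node. Hence (7) gives $V_{i,2k+1}\supseteq W_{k+1}$, and
$$g_k(2k+1)=1+g_{k+1}(2k+1).$$
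Put $\beta_k=g_k(2k+1)/(2k+1)$ for $k<\kappa$, and $\beta_\kappa=0$. The last identity and the monotonicity of the ratio give
$$\beta_k\ge\frac1{2k+1}+\beta_{k+1}.$$
Sum over $k$ and use $\beta_0\le\frac1N\sum_i(n_i+1)$ to obtain the first inequality in (9). For the second, the sum is at least $\int_0^\kappa dx/(2x+1)=\frac12\ln(2\kappa+1)$. □

### D. Two Cases That Require Replication

The next result applies the classical internal model arguments of [2], [6]. It explains why we allow distinct controllers and keep the known actuators of [1].

**Proposition 1.** Let Assumptions 1–3 hold, and consider an extended law with Properties (I)–(III).

(a) If the controllers have identical local dynamics and neighbors enter only through differences $\chi_j-\chi_i$, then $n_i\ge l-1$.

(b) Suppose the law has the form (3) and, for some $\epsilon\ne0$, retains (I)–(III) whenever the pole of any one actuator is changed to $a+\epsilon$. Then $\sum_in_i\ge Nl$.

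*Proof:* (a) The subspace $\chi_1=\dots=\chi_N$ is invariant, so the unique steady state lies in it. The coupling vanishes on this subspace. Hence every $hS^k$ lies in the span of the $n_i+1$ rows of $\Sigma$ belonging to node $i$.

(b) Let $A_c$ be the state matrix of the stacked controller state $\varrho$, and write $u_j=\tilde K_j\varrho$. Let $\Theta v$ be the nominal steady state of $\varrho$, and let $(\Theta+\Delta_i)v$ be its steady state when actuator $i$ is changed.

As in Lemma 2, both steady states have $e=0$ and $y_j=hv$ for all $j$. Subtracting the controller and actuator equations gives
$$A_c\Delta_i=\Delta_iS,\qquad \tilde K_i\Delta_i=-\frac{\epsilon}{b_a}h,\qquad \tilde K_j\Delta_i=0\quad(j\ne i).$$
Thus $\tilde K_jA_c^k\Delta_i$ equals $-(\epsilon/b_a)hS^k$ if $j=i$, and zero otherwise. By Assumption 3, the $Nl$ rows $\tilde K_jA_c^k$ with $k<l$ are independent. □

## V. Low-Order Cooperative Control of Parallel Actuators

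Fix any $\mu>0$ with $\delta_0(-\mu)\ne0$. We will choose the controllers so that the matrix $A$ in (6) satisfies
$$AL=LA_0,\qquad C_iL=C_0\quad(i\in\mathcal V),\qquad \det(sI-A)=\delta_0(s)(s+\mu)^\nu\tag{10}$$
for some matrix $L$ and integer $\nu\ge0$. The terms containing $e$ are added afterwards.

### A. Building Blocks

We build $A$ and $L$ one module at a time, assigning every state to a node. A *signal at node $i$* is a linear function $\ell\chi$ of that node's states. Its *label* is the row $\ell L$. Put
$$f_k=C_0(A_0+\mu I)^k.$$

Consider a module $\dot\theta=M\theta+P\omega$ with output $Q\theta$ and transfer function $T$, where $M+\mu I$ is nilpotent. Suppose its input $\omega$ is an existing signal with label $f$. Assign to $\theta$ the rows of $L$ given by the finite sum
$$L_M=\sum_{k\ge0}(M+\mu I)^kPf(A_0+\mu I)^{-k-1}.$$
Direct substitution gives
$$L_MA_0=ML_M+Pf,\qquad QL_M=fT(A_0).\tag{11}$$
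The first identity is this module's block row of $AL=LA_0$. The second gives the label of its output. We use three modules of this kind and one autonomous module.

*Lag.* This is a single state $\dot\theta=-\mu\theta+\omega$, placed at the node of $\omega$ or at a neighbor. It turns $f_k$ into $f_{k-1}$.

*Filter.* This is a strictly proper transfer function with denominator $(s+\mu)^k$, realized on a rooted subtree of $\mathcal G$ by Lemma 5 in Appendix A. If the subtree has $m$ nodes and $k\le2cm$, the filter uses at most $2c+2$ states per node and $k+2m$ in total. Its input and output are at the root.

*Actuator module.* Make $u_i$ one coordinate of $\varrho_i$, and set
$$\dot u_i=-(a+2\mu)u_i-\frac{(a+\mu)^2}{b_a}y_i+\frac{\omega}{b_a},$$
where $\omega$ is a signal at node $i$ or at a neighbor. Together with (2), this has characteristic polynomial $(s+\mu)^2$ and transfer function $(s+\mu)^{-2}$ from $\omega$ to $y_i$. An input with label $f_2$ therefore gives $C_iL=C_0$.

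*Generator.* Apply Lemma 5 to $1/\delta_0$ on a subtree with $m$ nodes, where $d\le2cm$, and disconnect the input. The resulting system $\dot\theta=M\theta$, with output $Q\theta$ at the root, uses at most $2c+2$ states per node and $d+2m$ in total.

Its characteristic polynomial divides $\delta_0(s+\mu)^{2m}$ and is divisible by $\delta_0$. The state space thus splits into a $d$-dimensional spectral subspace for the roots of $\delta_0$ and a spectral subspace for $-\mu$. Since $1/\delta_0$ has no pole at $-\mu$, the first part alone realizes $1/\delta_0$. That part is therefore minimal, hence observable.

For every $k$, the pair $(f_k,A_0)$ is also observable, because $A_0+\mu I$ is invertible and commutes with $A_0$. Observable single-output pairs with the same characteristic polynomial are similar. Hence there is $L_M$ with $ML_M=L_MA_0$ and $QL_M=f_k$. We may thus give the generator any one label $f_k$.

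### B. Placement on the Graph

**Lemma 4.** Under Assumption 2, there are controllers of the form (3) that satisfy (10) and
$$\sum_{i=1}^Nn_i\le19\Gamma_d,\qquad \max_in_i\le7\big\lceil\log_2\min\{d,D+1\}\big\rceil+\frac dN+7.\tag{12}$$

*Proof:* For $j\ge0$, choose a maximal set $Y_j\subseteq\mathcal V$ with pairwise distances at least $2^j$. Thus $Y_0=\mathcal V$. A breadth-first search from $Y_j$ partitions $\mathcal V$ into trees rooted at the points of $Y_j$, which we call *$j$-trees*. The depth of a node equals its distance to $Y_j$, and is at most $2^j-1$ by maximality.

If $|Y_j|\ge2$, every $j$-tree has at least $m_j=\lceil2^{j-1}\rceil$ nodes. Indeed, take a shortest path from its root to another root. The first $m_j$ nodes of this path are strictly closer to the first root than to any other. So each $j$-tree contains a subtree with the same root and exactly $m_j$ nodes, which we call its *core*.

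Let $J$ be the least $j$ for which $|Y_j|=1$ or $2^j\ge d$. Then
$$1\le J\le\lceil\log_2\min\{d,D+1\}\rceil,\qquad 2^{J-1}<d.$$
For $j=J,\dots,0$ in turn, we supply every point of $Y_j$ with a signal labeled $f_{2^{j+1}}$.

*Step 1: level $J$ when $|Y_J|=1$.* Place a generator labeled $f_{2^{J+1}}$ on a subtree with $m=\min\{N,\lceil d/2\rceil\}$ nodes, rooted at the point of $Y_J$. Take $c=\lceil d/(2m)\rceil$. This uses at most $d/N+4$ states per node and $3d$ in total.

*Step 2: level $J$ when $|Y_J|\ge2$.* In this case $d\le2^J=2m_J$. Call two $J$-trees adjacent if an edge of $\mathcal G$ joins them. The resulting graph is connected, so choose a rooted spanning tree of it. Place a generator labeled $f_{2^{J+1}}$ on the core of the root $J$-tree, with $c=1$.

Treat the other $J$-trees with parents before children. Lay a chain of lags from the parent's root down its tree, across a joining edge, and up to the child's root. The chain has length $\tau<2^{J+1}$ and delivers the label $f_{2^{J+1}-\tau}$.

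On the child's core, apply the filter $\pi(s)/(s+\mu)^d$ with $c=1$, where $\pi$ is the remainder of $(s+\mu)^{\tau+d}$ modulo $\delta_0$. By the Cayley–Hamilton theorem, the value of this filter at $A_0$ is $(A_0+\mu I)^\tau$. By (11), it restores the label $f_{2^{J+1}}$.

Chains leaving the same root share their lags on common portions. Each node then holds at most one downward lag, one upward lag, and four filter or generator states. The total is at most
$$|Y_J|\,(2^{J+1}+d+2m_J)\le4\cdot2^J|Y_J|.$$

*Step 3: from level $j+1$ to level $j<J$.* Let $o\in Y_j$ have depth $\tau<2^{j+1}$ in its $(j+1)$-tree. A chain of lags from the root of that tree delivers $f_{2^{j+2}-\tau}$ to $o$. Again, chains share common portions.

On the core of the $j$-tree rooted at $o$, apply the filter $(s+\mu)^{-(2^{j+1}-\tau)}$. Its order lies between $1$ and $4m_j$, so $c=2$ suffices. Its output has label $f_{2^{j+1}}$.

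This level uses at most seven states per node. Its total is at most
$$|Y_j|\,(2^{j+1}+2m_j)\le4\cdot2^j|Y_j|.$$

*Step 4: the actuators.* Every node now has a signal labeled $f_2$. Attach its actuator module, which adds one controller state.

All couplings are allowed by (3), and the first two identities in (10) hold by construction. In the order in which the modules were added, $A$ is block triangular. There is exactly one generator, and every other module has only the eigenvalue $-\mu$. This gives the third identity.

*Step 5: counting.* Each node holds at most $1+7J+\max\{6,d/N+4\}$ controller states, which proves the second bound in (12). Also,
$$\sum_in_i\le N+3d+4\sum_{j=0}^J2^j|Y_j|.$$
The terms $j=0,1$ of the last sum add up to at most $3N$.

For $j\ge2$ and $k<2^{j-1}$, a ball of radius $k$ contains at most one point of $Y_j$. Hence $|Y_j|\le\gamma_k$, and
$$2^j|Y_j|\le4\sum_{k=2^{j-2}}^{2^{j-1}-1}\gamma_k.$$
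These ranges of $k$ are disjoint and lie in $\{1,\dots,d-1\}$. Since $N=\gamma_0$ and $d\le\Gamma_d$,
$$\sum_in_i\le13N+3d+16\sum_{k=1}^{d-1}\gamma_k\le19\Gamma_d.\qquad\square$$

### C. Solvability of Problem 1

**Theorem 3.** Under Assumptions 1 and 2, there is a law (3) that has Properties (I)–(III) for all $w\in\mathbb W$ and satisfies (12).

*Proof:* Take $A$ and $L$ from Lemma 4, and set $B=LB_0$ in (6). By (5), the entry of $B$ belonging to $x_i$ is $C_iLB_0=C_0B_0=0$. Thus $e$ enters only the controller equations, as (2) and (3) require.

Since $C_iA^kL=C_0A_0^k$ and $(C_0,A_0)$ is observable, $L$ has full column rank. Complete it to an invertible matrix $[L\ \ L']$, and write $\chi=L\zeta+L'\zeta'$. By (10),
$$\dot\zeta=A_0\zeta+A'\zeta'+B_0e,\qquad \dot\zeta'=A''\zeta',\qquad y_i=C_0\zeta+C_iL'\zeta'$$
for some matrices $A'$ and $A''$, where $A''$ has only the eigenvalue $-\mu$.

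When $\zeta'=0$, we have $u_p=NC_0\zeta$, so the closed loop is that of Lemma 1. In general, it is that loop driven by the autonomous, exponentially decaying state $\zeta'$. This proves (I) and (II). Property (III) follows from $y_i-y_j=(C_i-C_j)L'\zeta'$. □

Combining the lower and upper bounds gives the main result.

**Theorem 4.** Under Assumptions 1–3,
$$\frac{\Gamma_l}{64}\ \le\ n^*\ \le\ 19\Big(1+\frac{r+1}{l}\Big)\Gamma_l .$$
If $\mathcal G$ is a path or a ring, the least possible value of $\max_in_i$ is
$$\Theta\Big(\log\min\{l+1,N\}+\frac lN\Big),$$
with constants that depend only on $r$.

*Proof:* Since $\gamma_k$ is nonincreasing, $\Gamma_d\le(d/l)\Gamma_l$. The first claim now follows from Theorems 1 and 3.

For the second claim, the upper bound is (12), because $D+1\le N$. By Theorems 1 and 2 and the inequality $\Gamma_l\ge l$, the maximum order is at least each of $1$, $l/(64N)$ and $\frac12\ln\min\{2l,N\}-1$. These together give the lower bound. □

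*Remark 2.* Theorem 3 covers the same plants, uncertainty sets, exosystems, actuators and graphs as [1]. The sharing error evolves independently of the plant and of $v$, and its exponential decay rate can be made arbitrarily large through $\mu$ without changing (12).

*Remark 3.* The saving has a cost. Unlike the law of [1], ours is designed for a given graph and need not survive the loss of a node or link. We bound its order, but not its coefficients or transient peaks. By Proposition 1(b), no law (3) of total order below $Nl$ can keep exact sharing under independent perturbations of the actuator poles.

## VI. Numerical Examples

On regular layouts, the modules of Section V-A can be placed with smaller constants than in (12). The proof of Theorem 3 applies unchanged. The numbers below are state counts derived from the constructions, not simulation results. In both examples $m\ge2$ and $d\le2N$, so the generator fits on $\lceil d/2\rceil$ nodes with at most four states each.

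### A. Actuators on a Path

Let $N=2^m-1$, number the nodes $1,\dots,N$, and root the generator at the middle node. For $j=m-1,\dots,1$, let each odd multiple $i$ of $2^j$ feed the nodes $i\pm2^{j-1}$ through chains of $2^{j-1}$ lags. Each level uses $2^{m-1}$ lags, at distinct nodes.

Every odd node is reached through $2^{m-1}-1$ lags. Give the generator the label $f_{2^{m-1}+1}$, so that these nodes receive $f_2$. Each even node reads $f_2$ from a neighbor. Therefore
$$n_i\le m+4,\qquad \sum_in_i\le N+(m-1)2^{m-1}+d+2\lceil d/2\rceil .$$
If $l\ge N/2$ and Assumption 3 holds, Theorem 2 now gives
$$\tfrac12\ln N-1\ \le\ \frac{n^*}{N}\ \le\ \tfrac12\log_2N+O(1).\tag{13}$$

For instance, let $63$ motors drive the shaft of [1], for which $r=2$. Take a constant reference and a load consisting of a constant and $25$ harmonics. Then $l=51$, $d=54$, and Assumption 3 holds.

| Control law | Largest order | Total order |
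|---|---|---|
| Law of [1] | $104$ | $6552$ |
| Any identical, diffusively coupled law | $\ge50$ | $\ge3150$ |
| Construction above | $\le10$ | $\le331$ |
| Any extended law, by (9) | $\ge2$ | $\ge108$ |

### B. Actuators on a Square Grid

Let $\mathcal G$ be the grid $\{1,\dots,2^m-1\}^2$, with the generator rooted at its center. We use the H-tree of clock distribution [13]. For $j=m-1,\dots,1$, start from each node whose two coordinates are odd multiples of $2^j$. Lay chains of $2^{j-1}$ lags to the left and right, and from their ends lay chains of $2^{j-1}$ lags up and down.

The subsequent chains stay inside the four quadrants of the starting node, so each node holds at most one of these lags. All nodes with two odd coordinates are reached through equally many lags. Choose the generator label so that they receive $f_3$.

One further lag gives $f_2$ to each node with at least one odd coordinate. Every remaining node reads $f_2$ from a neighbor. Counting the generator and actuator modules, we obtain $n_i\le7$.

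Thus seven states per controller suffice on these grids whenever $l+r+1\le2N$, however large $l$ is. By Theorem 2, no constant suffices on rings.

## VII. Conclusion

For identical known actuators, fixed relative degree and a steady-state input containing all $l$ modes, the least total order of a linear time-invariant cooperative law is $\Theta(\gamma_0+\dots+\gamma_{l-1})$. When $N\ge l$, the $2l+r$ states per controller of [1] can be reduced to $O(\log(l+1))$ on every connected graph. Paths and rings show that this is optimal up to a constant factor. The exact leading constant in (13) remains open, as does the least order when the controller coefficients are bounded.

## Appendix A: Realization on a Tree

The recursion below follows the continued-fraction idea that Duarte [14] used to construct symmetric matrices on trees. An auxiliary stable mode allows arbitrary real transfer functions, including those with repeated poles.

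**Lemma 5.** Consider a rooted tree with $m$ nodes, an integer $c\ge1$, and $\mu>0$. Let $T=\pi/\delta$ be real and strictly proper, with $\delta$ monic and $\deg\delta\le2cm$. Then $T$ has a real realization whose states are assigned to the nodes so that:

1. the state matrix couples only equal or adjacent nodes, and the input and output involve only the root;
2. each node holds at most $2c+2$ states;
3. the characteristic polynomial divides $\delta(s)(s+\mu)^{2m}$.

In particular, there are at most $\deg\delta+2m$ states.

*Proof:* We use induction on $m$. For $m=1$, the same argument applies with no child subtrees. If $T=0$, use no states.

Otherwise, write $R=(s+\mu)T=\pi_R/\delta_R$ in lowest terms, with $\delta_R$ monic. Then $R$ is proper and $\delta_R$ divides $\delta$.

For all but finitely many real $\lambda$, the polynomial $\pi_R+\lambda\delta_R$ is nonzero, has degree $\deg\delta_R$, and has only simple roots. This is clear if $R$ is constant. Otherwise, it suffices that $-\lambda$ avoid $R(\infty)$ and the finitely many critical values of $R$.

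Fix such a $\lambda$ and write $\pi_R+\lambda\delta_R=\beta\psi$ with $\psi$ monic. Polynomial division gives
$$\frac{(s+\mu)\delta_R}{\psi}=s-\alpha-G(s),$$
where $G$ is strictly proper with denominator $\psi$. Consequently,
$$T=\frac{\beta}{s-\alpha-G(s)}-\frac{\lambda}{s+\mu}.\tag{14}$$

Pair the conjugate roots of $\psi$, and pair its real roots with at most one left over. This writes $\psi$ as a product of at most $cm$ pairwise coprime real factors of degree at most two. Assign at most $c$ factors to the root, and at most $cm'$ factors to each child subtree with $m'$ nodes. Partial fractions give a corresponding decomposition $G=G_0+\sum_jG_j$ into strictly proper terms.

Realize $G_0$ at the root in companion form, with at most $2c$ states. Realize each $G_j$ on its child subtree by induction. Add two states $\theta_1,\theta_2$ at the root. Feed $\theta_1$ to all these realizations, let $\eta$ be the sum of their outputs, and set
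$$\dot\theta_1=\alpha\theta_1+\eta+\beta\omega,\qquad \dot\theta_2=-\mu\theta_2+\lambda\omega .$$
By (14), the transfer function from $\omega$ to $\theta_1-\theta_2$ is $T$. Claims 1 and 2 hold by construction.

Let $\varphi$ be the product of the characteristic polynomials of the realizations of $G_0$ and the $G_j$. By induction, $\varphi$ divides $\psi\cdot(s+\mu)^{2(m-1)}$. By the Schur complement formula, the full characteristic polynomial is
$$(s+\mu)\,\varphi\,(s-\alpha-G)=\frac{\varphi}{\psi}\,(s+\mu)^2\delta_R.$$
It therefore divides $\delta_R\cdot(s+\mu)^{2m}$, which proves claim 3. □

## Appendix B: Proof of Lemma 1

Let $\alpha_w(s)$ be the characteristic polynomial of the plant, and let $\beta_w(s)=\det(sI-A_1(w))$. The transfer function from $u_p$ to $e$ is $b(w)\beta_w/\alpha_w$, and $\deg\alpha_w-\deg\beta_w=r$. Up to a constant factor, the closed-loop characteristic polynomial is
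$$\alpha_w(s)p(s)(\varepsilon s+1)^{r+1}+k_0b(w)\beta_w(s)(s+1)^{l+r-1}.$$

Write
$$\frac{\alpha_w(s)p(s)}{\beta_w(s)(s+1)^{l+r-1}}=s+R_w(s).$$
The function $R_w$ is proper, has a monic Hurwitz denominator of fixed degree, and has coefficients continuous in $w$. By compactness, there is $\rho>0$ with $|R_w(s)|\le\rho$ for all $w\in\mathbb W$ and $\operatorname{Re}s\ge0$.

A closed-loop eigenvalue with $\operatorname{Re}s\ge0$ would satisfy
$$s+R_w(s)+k_0b(w)(\varepsilon s+1)^{-r-1}=0.\tag{15}$$
Choose $k_0$ with $k_0\min_{\mathbb W}b>2\rho$. Since $|\varepsilon s+1|\ge1$, (15) forces $|s|\le\rho+k_0\max_{\mathbb W}b$. Choose $\varepsilon$ so small that $\operatorname{Re}\,(\varepsilon s+1)^{-r-1}\ge\frac12$ on this disk. The left side of (15) then has positive real part, a contradiction. This proves (I).

Every solution thus converges to a steady state that is linear in $v$. In steady state, write $e=\bar ev$, and note that $p(\frac{d}{dt})u_p=0$. The differential equation of (4) gives $\bar e(S+I)^{l+r-1}=0$. By Assumption 1, $S+I$ is invertible, so $\bar e=0$. This proves (II). □

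## Appendix C: Proof of Lemma 3

Put $R_j=2(4^j-3^j)$ for $j\ge0$ and $\rho_j=4^{j-1}$ for $j\ge1$. Then
$$R_j-R_{j-1}=2(\rho_j+R_{j-1}).$$

Let $X_0=\mathcal V$. For $j\ge1$, let $X_j$ be a maximal subset of $X_{j-1}$ with pairwise distances greater than $R_j-R_{j-1}$. Map each point of $X_{j-1}$ to a nearest point of $X_j$. By maximality, it moves by at most $R_j-R_{j-1}$.

Let $\pi_j:\mathcal V\to X_j$ be the composite map, with $\pi_0$ the identity. It moves each node by at most $R_j$, so $|X_j|\ge\gamma_{R_j}$. The fibers of $\pi_{j-1}$ refine those of $\pi_j$.

Let $o\in X_j$ and $i\in\mathbb B(o,\rho_j)$. The point $\pi_{j-1}(i)$ is within $\rho_j+R_{j-1}$ of $o$. This is less than half the distance from $o$ to any other point of $X_j$, so $\pi_j(i)=o$. Hence the fiber over $o$ contains $\mathbb B(o,\rho_j)$.

Let $\mathcal P_0$ consist of singletons. For $k\ge1$, let $\mathcal P_k$ consist of the fibers of $\pi_j$, where $j\ge1$ is least with $\rho_j\ge k$. These partitions are nested, and each cell of $\mathcal P_k$ contains a ball of radius $k$. Finally, $R_j<8\rho_j<32k$, so $|\mathcal P_k|=|X_j|\ge\gamma_{32k}$. □
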